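# Frank–Wolfe Theorems for Quadratic and Cubic Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a ratio of two polynomials of degree at most three over a polyhedron on which the denominator is positive. We prove that the infimum is either attained or is the limit of the objective along a feasible rational curve of degree at most six, whatever the dimension. For every pair of degrees up to three we determine the least curve degree that always suffices. For a finite infimum it is one if the numerator or the denominator is affine, two for two quadratics, three for a quadratic and a cubic, and six for two cubics. These numbers are also the optimal exponents for the size of approximate minimizers, and no dimension-free bound exists in degree four. We also characterize boundedness, solvability and compactness of the solution set by limits along half-lines. For two quadratics these characterizations extend to sums of a compact set and a polyhedral cone. For a quadratic over an affine function we obtain an explicit criterion that closes the gap between the necessary and the sufficient condition in Lara's Frank–Wolfe theorem.

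*Keywords:* Frank–Wolfe theorem, fractional programming, cubic optimization, asymptotic analysis, existence of solutions.

*2020 Mathematics Subject Classification:* 90C20, 90C23, 90C26, 90C32.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty and closed, and let $h,g$ be polynomials with $g>0$ on $K$. We are concerned with the fractional minimization problem

$$\nu:=\inf_{x\in K}f(x),\qquad f(x):=\frac{h(x)}{g(x)}. \tag{1}$$

Such ratios arise whenever an efficiency, such as cost per unit of time, is optimized (see [21]).

Several classical problems are instances of (1). Suppose that $g=1$ and $K$ is a polyhedron. If $h$ is quadratic, a finite infimum is attained by the theorem of Frank and Wolfe [11], and Eaves [9] showed that an infinite one is approached along a half-line. Both facts persist for cubic $h$ (Andronov, Belousov and Shironin [1]; see also Klatte [12]). Further extensions, all without a denominator, concern non-polyhedral sets [13, 15, 16, 17, 19] and integer variables [5].

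With a denominator a finite infimum need not be attained, as $1/(1+x)$ on $\mathbb R_+$ shows. If $h$ and $g$ are affine and $K$ is a polyhedron, the Charnes–Cooper transformation [4] shows that it is then approached along a half-line. The case

$$h(x)=\tfrac12x^\top Ax+a^\top x+\alpha,\qquad g(x)=b^\top x+\beta, \tag{2}$$

with $A$ symmetric, was studied by Cambini, Carosi and Martein [3] and by Lara [14]. Let $K^\infty$ be the asymptotic cone of $K$, and put $Z:=\{u\in K^\infty: u^\top Au=0\}$. For $K=\{g\ge\gamma\}$ with $\gamma>0$, Lara's Frank–Wolfe theorem [14, Theorem 4.1] has two parts. If $\nu>-\infty$, then $u^\top Au\ge0$ on $K^\infty$ and

$$\langle\nabla h(x)-\nu b,u\rangle\ge0,\quad\forall\,x\in K,\ u\in Z. \tag{3}$$

Conversely, a minimizer exists if $u^\top Au\ge 0$ on $K^\infty$ and

$$\langle\nabla h(x)-f(x)b,u\rangle\ge0,\quad\forall\,x\in K,\ u\in Z. \tag{4}$$

Neither condition characterizes solvability (Example 4.9).

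The closest later work known to us is that of Nghi [18]. It gives existence conditions of Eaves type for quadratic fractional programs, allowing a nonlinear denominator and a class of convex sets that contains the asymptotically linear ones. Ratios of quadratics under a two-sided quadratic constraint are treated by semidefinite programming in [20].

In this paper we describe what replaces attainment when $K$ is a polyhedron and $h,g$ have degree at most three. The infimum is attained or is approached along a rational curve of degree at most six (Theorem 4.1). Half-lines do not suffice, even for two quadratics. We find the optimal curve degree for every pair of degrees, and show that no bound independent of $n$ survives in degree four (Theorem 4.2). The results of [1, 9, 11] quoted above form the case of a constant denominator.

We then give conditions for solvability that are both necessary and sufficient (Theorem 4.4). For two quadratics they hold on every sum of a compact set and a polyhedral cone. This covers all closed convex asymptotically linear sets, though we do not claim that it covers the whole class of [18]. For (2), the exact condition is (4) with $f(x)$ replaced by the value of $f$ at a single feasible point (Theorem 4.7).

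Some of our tools are borrowed. The passage from $f$ to $h-\lambda g$ is Dinkelbach's [7]. Splitting a sequence into directions with separated scales is a known device (see, for instance, [8]). Dickinson and Hildebrand [6] described the feasible directions at a copositive matrix. Their theorem is the quadratic precedent for Theorem 3.6, and the upper bound for two quadratics can also be extracted from it. The cubic case rests on an elementary fact: along a sequence with separated scales, the dominant terms of a nonnegative cubic form cannot cancel.

Section 2 fixes notation and definitions. Section 3 studies cubic polynomials along sequences in a polyhedron. Section 4 contains the Frank–Wolfe theorem, its sharpness and the characterization results.

## 2. Preliminaries and definitions

We write $S_\lambda(f):=\{x\in K:f(x)\le\lambda\}$, and $\operatorname{argmin}_Kf$ for the solution set of (1). The zero polynomial has degree $0$, and $\inf\emptyset=+\infty$.

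### 2.1. Asymptotic cones and Motzkin sets

The *asymptotic cone* $K^\infty$ consists of all limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. A closed set $K$ is *asymptotically linear* [2] if, whenever $x_k\in K$, $\|x_k\|\to+\infty$, $x_k/\|x_k\|\to u$ and $\rho>0$, we have $x_k-\rho u\in K$ for all large $k$.

We call $K$ a *polyhedral Motzkin set* if $K=C+D$, where $C$ is nonempty and compact (not necessarily convex) and $D$ is a polyhedral convex cone. Then $K$ is closed and $K^\infty=D$. The half-lines in $K$ are exactly the sets $x+\mathbb R_+u$ with $x\in K$ and $u\in D\setminus\{0\}$. Every nonempty polyhedron is such a set.

**Lemma 2.1.** *Every nonempty closed convex asymptotically linear set $K$ is a polyhedral Motzkin set.*

*Proof.* There is $R$ such that every $x\in K$ with $\|x\|>R$ admits $u\in K^\infty$ with $x-u\in K$ and $\|x-u\|<\|x\|$. Otherwise, take violating points with $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$; this $u$ works for large $k$.

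Hence, for each $x\in K$, the point of least norm in $K\cap(x-K^\infty)$ has norm at most $R$. So $K=C+K^\infty$ with $C$ compact.

By [10, Theorem 4.1] (see [14, Corollary 4.2]), every quadratic function bounded below on $K$ attains its infimum there. By [17, Theorem 2], if the sum of a compact set and a closed convex cone has this property, then the cone is polyhedral. $\square$

### 2.2. Homogenization and feasible curves

For a nonempty polyhedron $P=\{x:Bx\le b_0\}$, consider the polyhedral cone

$$\widehat P:=\{(x,\tau)\in\mathbb R^{n+1}:Bx\le\tau b_0,\ \tau\ge0\}.$$

Let $\tau(y)$ denote the last coordinate of $y=(x,\tau)\in\widehat P$. If $\tau(y)>0$, then $\pi(y):=x/\tau\in P$. If $\tau(y)=0$, then $x\in P^\infty$.

For a polynomial $p$ of degree at most three, $\widehat p$ is the cubic form with $\widehat p(x,1)=p(x)$. It is divisible by $\tau^{3-\deg p}$, and $\widehat p(y)=\tau(y)^3p(\pi(y))$ when $\tau(y)>0$. If $p\ge0$ on $P$, then $\widehat p\ge0$ on $\widehat P$ by continuity.

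**Definition 2.2.** A *curve of degree at most $N$ in $K$* is a map $x(t)=X(t)/\theta(t)\in K$, $t\ge0$. Here $\theta$ and the components of $X$ are polynomials of degree at most $N$, and $\theta>0$ on $\mathbb R_+$. A *parabola* is a curve $x_0+tu+t^2v$ with $x_0\in K$ and $u,v\in K^\infty$. Half-lines count as parabolas.

Limits along curves are taken as $t\to+\infty$. A point $x\in K$ is an *$\varepsilon$-minimizer* if $f(x)\le\nu+\varepsilon$ when $\nu$ is finite, or if $f(x)\le-1/\varepsilon$ when $\nu=-\infty$. Let $R(\varepsilon)$ be the least norm of an $\varepsilon$-minimizer.

**Lemma 2.3.** *If $f\to\nu$ along a curve of degree at most $N$ in $K$, then $R(\varepsilon)=O(\varepsilon^{-N})$ as $\varepsilon\downarrow0$.*

*Proof.* We have $\|x(t)\|=O(t^N)$, and $f(x(t))$ is a rational function of $t$. If $\nu$ is finite, then $f(x(t))-\nu=O(1/t)$. If $\nu=-\infty$, then $f(x(t))\le-ct$ for some $c>0$ and all large $t$. Take for $t$ a large multiple of $1/\varepsilon$. $\square$

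## 3. Cubic polynomials at infinity

In this section $P$ is a nonempty polyhedron. We attach finitely many vectors of $\widehat P$ to a feasible sequence, and then show that at most three of them are needed to build a curve.

### 3.1. Scales and leading terms

**Lemma 3.1.** *Let $(x_k)$ be a sequence in $P$. After passing to a subsequence, there are $w_1,\dots,w_r\in\widehat P\setminus\{0\}$, numbers $s_{i,k}>0$ and an index $\kappa\le r$ such that*

$$(x_k,1)=\sum_{i=1}^rs_{i,k}w_i,\qquad \frac{s_{i+1,k}}{s_{i,k}}\to0\quad(i<r), \tag{5}$$

*with $\tau(w_i)=0$ for $i<\kappa$ and $\tau(w_i)>0$ for $i\ge\kappa$. If $\|x_k\|\to+\infty$, then $\kappa>1$.*

*Proof.* We first decompose, as in (5), a sequence $(y_k)$ in a nonnegative orthant, using nonzero vectors of that orthant. We may assume that the $y_k$ have a common support, and we argue by induction on its size. If it is empty, take the empty sum. Otherwise we may assume that $y_k/\|y_k\|\to w_1$. Put

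$$s_{1,k}:=\min\{y_{k,j}/w_{1,j}:w_{1,j}>0\}.$$

Then $s_{1,k}/\|y_k\|\to1$. The vector $y_k-s_{1,k}w_1$ is nonnegative, has smaller support and is $o(s_{1,k})$. The induction hypothesis decomposes it, and nonnegativity gives $s_{2,k}=o(s_{1,k})$.

Since $\widehat P$ is a linear image of an orthant, we obtain (5) with $w_i\in\widehat P$. Replace $w_i$ by $w_1+\dots+w_i$ and $s_{i,k}$ by $s_{i,k}-s_{i+1,k}$, where $s_{r+1,k}:=0$. Then delete any zero vectors. This preserves (5) for large $k$ and makes $\tau(w_i)$ nondecreasing in $i$. Let $\kappa$ be the first index with $\tau(w_\kappa)>0$.

If $\kappa=1$, then $s_{1,k}\tau(w_1)\le1$, so $(x_k)$ is bounded. $\square$

Fix such a decomposition. A *triple* is $\sigma=(i,j,l)$ with $1\le i\le j\le l\le r$. We write $s^\sigma:=s_is_js_l$ and $s_k^\sigma:=s_{i,k}s_{j,k}s_{l,k}$. Triples are ordered componentwise by $\preceq$, and $\rho\prec\sigma$ means $\rho\preceq\sigma$ and $\rho\ne\sigma$. By (5), $\rho\prec\sigma$ implies $s_k^\sigma=o(s_k^\rho)$.

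For a cubic form $F$ on $\mathbb R^{n+1}$, define the coefficients $F_\sigma$ by

$$F\Big(\sum_is_iw_i\Big)=\sum_\sigma F_\sigma s^\sigma .$$

We call $\sigma$ *leading for $F$* if $F_\sigma\neq0$ and $F_\rho=0$ for all $\rho\prec\sigma$. Every $\rho$ with $F_\rho\ne0$ satisfies $\rho\succeq\sigma$ for some leading $\sigma$. Therefore

$$F(x_k,1)=\sum_{\sigma\text{ leading}}\big(F_\sigma+o(1)\big)s_k^\sigma. \tag{6}$$

To each triple we attach a path $y_\sigma$ in $\widehat P$ and an exponent $\omega_\sigma$:

| $\sigma$ | $y_\sigma(t)$ | $\omega_\sigma$ |
|---|---|---|
| $(i,i,i)$ | $w_i$ | $0$ |
| $(i,l,l)$, $i<l$ | $tw_i+w_l$ | $1$ |
| $(i,i,l)$, $i<l$ | $tw_i+w_l$ | $2$ |
| $(i,j,l)$, $i<j<l$ | $t^3w_i+tw_j+w_l$ | $4$ |

**Lemma 3.2.** *If $F_\rho=0$ for all $\rho\prec\sigma$, then $F(y_\sigma(t))=F_\sigma t^{\omega_\sigma}+o(t^{\omega_\sigma})$.*

*Proof.* The first row is clear. In the next two rows, the triples $(i,i,i)\prec(i,i,l)\prec(i,l,l)\prec(l,l,l)$ contribute $t^3,t^2,t,1$, and those preceding $\sigma$ have zero coefficient.

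In the last row, the coefficients of $(i,i,i)$, $(i,i,j)$, $(i,i,l)$ and $(i,j,j)$ vanish. Hence

$$F(s_iw_i+s_jw_j+s_lw_l)=F_\sigma s_is_js_l+F_{ill}s_is_l^2+F_{jjj}s_j^3+F_{jjl}s_j^2s_l+F_{jll}s_js_l^2+F_{lll}s_l^3. \tag{7}$$

At $(s_i,s_j,s_l)=(t^3,t,1)$, these six monomials are $t^4,t^3,t^3,t^2,t,1$. $\square$

**Lemma 3.3.** *Let $F\ge0$ on $\widehat P$. There is $c>0$ such that $F(x_k,1)\ge c\,s_k^\rho$ for all large $k$ and all $\rho$ with $F_\rho\ne0$.*

*Proof.* By Lemma 3.2, $F_\sigma>0$ for every leading $\sigma$. Now use (6). $\square$

A triple $\sigma=(i,j,l)$ with $i<\kappa$ is of exactly one of the following types:

- **(I)** $l<\kappa$;
- **(II)** $l\ge\kappa$, and $j\in\{i,l\}$;
- **(III)** $l\ge\kappa$, and $i<j<l$.

**Lemma 3.4.** *Let $\deg p\le3$ and $F=\widehat p$. Let $\sigma=(i,j,l)$ be leading for $F$, with $F_\sigma>0$ and $i<\kappa$. Then $p\to+\infty$ along a half-line in $P$. In type (I), $p$ can be made to grow like $t^3$.*

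*Proof.* In type (I), Lemma 3.2 gives $t_0$ such that $y_\sigma(t_0)=(u,0)$ and $F(u,0)>0$. Then $p(x+tu)\sim F(u,0)t^3$ for any $x\in P$.

In type (II), $\tau(y_\sigma(t))$ is a positive constant and $\omega_\sigma\ge1$. So $\pi(y_\sigma(t))$ is a suitable half-line.

In type (III), formula (7) gives

$$F(tw_i+Mw_j+w_l)=(MF_\sigma+F_{ill})\,t+F(Mw_j+w_l). \tag{8}$$

The slope is positive for large $M$, and the last coordinate of the path is a positive constant. $\square$

### 3.2. Selection of half-lines and curves

**Proposition 3.5.** *Suppose that $K$ is a polyhedron and $\deg p\le3$, or that $K$ is a polyhedral Motzkin set and $\deg p\le2$. If $S:=\{x\in K:p(x)\ge0\}$ is unbounded, then it contains a half-line.*

*Proof.* Let $K=P$ be a polyhedron and $F=\widehat p$. Apply Lemma 3.1 to points $x_k\in S$ with $\|x_k\|\to+\infty$, so that $\kappa>1$. By (6), either all $F_\rho$ vanish or some leading $\sigma=(i,j,l)$ has $F_\sigma>0$. If there is such a $\sigma$ with $i<\kappa$, use Lemma 3.4.

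In the remaining cases $F_{\kappa\kappa\kappa}\ge0$, and $F_\rho=0$ for all $\rho\prec(\kappa,\kappa,\kappa)$. So $F(tw_1+w_\kappa)=F_{\kappa\kappa\kappa}\ge0$, and $\pi(tw_1+w_\kappa)$ is a half-line in $S$.

Now let $K=C+\{U\xi:\xi\ge0\}$ and $\deg p\le2$. Consider sequences $x_k=c_k+U\xi_k\in S$ with $c_k\in C$, $\xi_k\ge0$ and $\|x_k\|\to+\infty$, in which the $\xi_k$ have a common support. Choose one whose support is as small as possible. By Carathéodory's theorem, the corresponding columns of $U$ are linearly independent. So we may assume that $\xi_k/\|\xi_k\|\to\eta$ with $u:=U\eta\ne0$.

Since $p(x_k)\ge0$, the quadratic part of $p$ is nonnegative at $u$. If it is positive, we are done. Otherwise $p$ is affine on every line parallel to $u$, and we are done if its slope in the direction $u$ is nonnegative at some $x_k$.

If all these slopes are negative, put

$$t_k:=\min\{\xi_{k,j}/\eta_j:\eta_j>0\}\to+\infty,\qquad x_k':=x_k-t_ku .$$

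The segment $[x_k',x_k]$ lies in $S$. Since $\xi_k-t_k\eta$ has smaller support, minimality shows that $(x_k')$ is bounded. As $S$ is closed, any cluster point $x'$ satisfies $x'+\mathbb R_+u\subseteq S$. $\square$

The next theorem is our main tool.

**Theorem 3.6.** *Let $p,q$ be polynomials of degree at most three, with $q>0$ on $P$ and $\sup_Pp/q=+\infty$. Then $\deg p\ge1$, and $p/q\to+\infty$ along*

(a) *a half-line in $P$, if $\deg p=1$ or $\deg p+\deg q\le3$;*

(b) *a parabola in $P$, if $\deg q\le2$;*

(c) *a curve of degree at most $3$ in $P$, if $\deg p\le2$;*

(d) *a curve of degree at most $6$ in $P$, in every case.*

*Proof.* Put $F=\widehat p$ and $G=\widehat q$. Apply Lemma 3.1 to a sequence with $p(x_k)/q(x_k)\to+\infty$. By (6), for large $k$,

$$0<p(x_k)\le2\sum F_\sigma s_k^\sigma,$$

where the sum runs over the leading triples of $F$ with $F_\sigma>0$. So one of these triples, say $\sigma=(i,j,l)$, satisfies $s_k^\sigma/q(x_k)\to+\infty$ along a subsequence. Lemma 3.3, applied to $G$, gives

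$$G_\rho=0,\quad\forall\,\rho\preceq\sigma. \tag{9}$$

Since $G_{\kappa\kappa\kappa}=G(w_\kappa)>0$, it follows that $i<\kappa$.

If $p$ were constant, $F$ would be a multiple of $\tau^3$, and its only leading triple would be $(\kappa,\kappa,\kappa)$. Hence $\deg p\ge1$.

By (9), Lemma 3.2 applies to both forms:

$$F(y_\sigma(t))\sim F_\sigma t^{\omega_\sigma},\qquad G(y_\sigma(t))=o(t^{\omega_\sigma}). \tag{10}$$

*Type (I).* By Lemma 3.4, $p$ grows like $t^3$ along a half-line. So $\deg p=3$, and this half-line works whenever $\deg q\le2$. Only (d) remains.

Write $y_\sigma(t)=(V(t),0)$, where $V(t)\in P^\infty$ has degree $m\in\{0,1,3\}$. Fix $x_0\in P$ and set

$$x(t):=x_0+t^3V(t).$$

This is a curve of degree at most $6$ in $P$. Since $(x(t),1)=t^3y_\sigma(t)+(x_0,1)$, we have

$$p(x(t))=t^9F(y_\sigma(t))+O(t^{6+2m}),\qquad q(x(t))=t^9G(y_\sigma(t))+O(t^{6+2m}).$$

The possible pairs $(m,\omega_\sigma)$ are $(0,0)$, $(1,1)$, $(1,2)$ and $(3,4)$. Each satisfies $9+\omega_\sigma>6+2m$. Thus (10) gives $p/q\to+\infty$ along $x(t)$.

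*Type (II).* By (10), the half-line $\pi(y_\sigma(t))$ works.

*Type (III).* By (10), the curve $\pi(y_\sigma(t))$ works, and it has degree at most $3$. This gives (c) and (d).

We claim that $\deg p\ge2$. Otherwise $F=\tau^2L$ with $L$ linear. Let $i_0$ be the first index with $L(w_{i_0})\ne0$. The only leading triple of $F$ is then the increasing rearrangement of $(i_0,\kappa,\kappa)$, which is not of type (III). This proves the claim.

If $\deg q=0$, Lemma 3.4 provides a half-line. It remains to prove (b), and to prove (a) when $\deg p=2$ and $\deg q=1$. In both cases $\tau$ divides $G$. Note also that, by (9), formula (7) holds for $G$ with $G_\sigma=0$.

Suppose first that $j\ge\kappa$. The polynomial $G(s_iw_i+s_jw_j+s_lw_l)$ is divisible by $s_j\tau(w_j)+s_l\tau(w_l)$. Hence so is its coefficient of $s_i$, which is $G_{ill}s_l^2$. As $\tau(w_j)>0$, this forces $G_{ill}=0$. So $q$ is constant on the half-line given by (8), and this half-line works.

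Suppose now that $j<\kappa$. Then $G_{jjj}=G(w_j)=0$. For $z(t):=Mt^2w_i+tw_j+w_l$, formula (7) yields

$$F(z(t))=(MF_\sigma+F_{jjj})t^3+O(t^2),\qquad G(z(t))=O(t^2).$$

Since $\tau(z(t))$ is a positive constant, $\pi(z(t))$ is a parabola. For large $M$ it proves (b).

Finally, if also $\deg p=2$ and $\deg q=1$, then $F_{jjj}=0$, and

$$F\big(t(Mw_i+w_j)+w_l\big)=(MF_\sigma+F_{jjl})t^2+O(t).$$

On the corresponding half-line $q=O(t)$, so a large $M$ proves (a). $\square$

One more case will be needed.

**Lemma 3.7.** *Let $p$ be a polynomial with $p\ge0$ on $P$, and let $q$ be affine with $q>0$ on $P$. If $\sup_Pp/q=+\infty$, then $p/q\to+\infty$ along a half-line in $P$.*

*Proof.* Suppose not. Then $p$ is affine on every half-line in $P$, and constant on those where $q$ is constant. Write $P=C+\operatorname{cone}\{u_1,\dots,u_m\}$ with $C$ a polytope.

For $c\in C$, the polynomial $\xi\mapsto p(c+\sum_i\xi_iu_i)$ is affine on every ray of $\mathbb R^m_+$ issuing from $0$. Its homogeneous parts of degree at least two therefore vanish, and

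$$p\Big(c+\sum_i\xi_iu_i\Big)=p(c)+\sum_i\xi_i\langle\nabla p(c),u_i\rangle .$$

The same formula holds for $q$, with slopes $\langle\nabla q,u_i\rangle\ge0$. Moreover, $\langle\nabla p(c),u_i\rangle=0$ whenever $\langle\nabla q,u_i\rangle=0$. By compactness of $C$, we get $p\le Mq$ on $P$ for some $M$, a contradiction. $\square$

## 4. Fractional programming

We return to problem (1). Throughout this section $g>0$ on $K$, and $f$ is not assumed to have any convexity property.

### 4.1. A Frank–Wolfe theorem

For $d,e\le3$, define $\delta$ by the following tables.

**Table 1** ($\nu$ finite)

| | $e=0$ | $e=1$ | $e=2$ | $e=3$ |
|---|---|---|---|---|
| $d\le1$ | – | 1 | 1 | 1 |
| $d=2$ | – | 1 | 2 | 3 |
| $d=3$ | – | 1 | 3 | 6 |

**Table 2** ($\nu=-\infty$)

| | $e=0$ | $e=1$ | $e=2$ | $e=3$ |
|---|---|---|---|---|
| $d=0$ | – | – | – | – |
| $d=1$ | 1 | 1 | 1 | 1 |
| $d=2$ | 1 | 1 | 2 | 3 |
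| $d=3$ | 1 | 2 | 2 | 6 |

**Theorem 4.1.** *Let $K$ be a nonempty polyhedron, let $\deg h\le d\le3$ and $\deg g\le e\le3$, and let $g>0$ on $K$. Suppose that $\operatorname{argmin}_Kf=\emptyset$. Then the cases marked with a dash do not occur, and $f\to\nu$ along a curve of degree at most $\delta$ in $K$. The curve can be taken to be a half-line if $\delta=1$, and a parabola if $\delta=2$. Consequently,*

$$R(\varepsilon)=O(\varepsilon^{-\delta})\quad\text{as }\varepsilon\downarrow0,$$

*with a constant depending on $h$, $g$ and $K$.*

*Proof.* If $\nu=-\infty$, Theorem 3.6 with $p=-h$ and $q=g$ gives Table 2.

Let $\nu$ be finite and put $q:=h-\nu g$. Then $q>0$ on $K$, and $g/q=1/(f-\nu)$ is unbounded above. Apply Theorem 3.6 with $p=g$. It excludes $e=0$, and it provides:

- a half-line if $e=1$;
- a parabola if $d,e\le2$;
- a curve of degree at most $3$ if $e\le2$;
- a curve of degree at most $6$ in every case.

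It remains to treat $d\le1$ and $(d,e)=(2,3)$.

If $\nu\ne0$, take $p=h/\nu$ instead, so that

$$\frac pq=\frac1\nu+\frac1{f-\nu}.$$

Parts (a) and (c) of Theorem 3.6 give a half-line for $d\le1$, and a curve of degree at most $3$ for $d=2$.

If $\nu=0$, then $q=h$, and we keep $p=g$. Lemma 3.7 gives a half-line for $d\le1$, and Theorem 3.6(b) gives a parabola for $d=2$.

The bound on $R(\varepsilon)$ follows from Lemma 2.3. $\square$

### 4.2. Optimality of the degrees

The quartic below combines the classical example $x_1^2+(x_1x_2-1)^2$ with the familiar device of repeated squaring.

**Theorem 4.2.** (a) *For each numerical entry $\delta$ of Tables 1 and 2 there is a corresponding instance of (1), with $K=\mathbb R^n_+$ and $n\le3$, such that $R(\varepsilon)\ge c\,\varepsilon^{-\delta}$ for some $c>0$ and all small $\varepsilon$. In particular, $f$ has no minimizer and does not tend to $\nu$ along any curve of degree less than $\delta$.*

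(b) *For each $n\ge3$ there are instances with $K=\mathbb R^n$, with $\nu$ finite and with $(\deg h,\deg g)$ equal to $(4,0)$ or to $(0,4)$, such that $R(\varepsilon)\ge c\,\varepsilon^{-2^{n-3}}$ for some $c>0$ and all small $\varepsilon$. Hence, if $d\ge4$ or $e\ge4$, no bound on the curve degree is independent of $n$.*

*Proof.* By Lemma 2.3, it suffices to prove the lower bounds on $R(\varepsilon)$.

(a): The entries equal to $1$ are covered by $1/(1+x)$ and $-x$ on $\mathbb R_+$. For the others consider, on the nonnegative orthant,

$$f_2=\frac{1+x+y^2}{1+xy},\qquad f_3=\frac{1+x+y^3}{1+xy},\qquad f_6=\frac{1+x^2+y^3+xz^2}{1+xyz}.$$

These functions are positive. They tend to $0$ along $(t^2,t)$, $(t^3,t)$ and $(t^6,t^4,t^3)$, respectively.

Suppose that $f_\delta\le\varepsilon<1$ at some point. Then each nonconstant monomial of the numerator is less than $\varepsilon$ times the nonconstant monomial of the denominator. In particular, all coordinates are positive.

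For $f_2$ this gives $y>1/\varepsilon$ and $x>y/\varepsilon>\varepsilon^{-2}$. For $f_3$ it gives $y>1/\varepsilon$ and $x>y^2/\varepsilon>\varepsilon^{-3}$. For $f_6$ it gives

$$x<\varepsilon yz,\qquad y^2<\varepsilon xz,\qquad z<\varepsilon y .$$

Multiply the first inequality by the square of the second and the cube of the third. The result is $xy^4z^3<\varepsilon^6x^2y^4z^3$, that is, $x>\varepsilon^{-6}$.

This settles the entries $(2,2)$, $(3,2)$ and $(3,3)$ of Table 1. For the entry $(2,3)$ use

$$-\frac1{1+f_3}=-\frac{1+xy}{2+x+xy+y^3}.$$

Its infimum is $-1$, and its $\varepsilon$-minimizers satisfy $f_3\le2\varepsilon$ when $\varepsilon<1/2$.

In Table 2, use $-1/f_2$ for $(2,2)$ and $(3,2)$, use $-1/f_3$ for $(2,3)$, and use $-1/f_6$ for $(3,3)$. For $(3,1)$ take $(y^3-xy)/(1+x)$, which tends to $-\infty$ along $(2t^2,t)$. Its $\varepsilon$-minimizers satisfy $xy-y^3\ge(1+x)/\varepsilon$. Hence $y>1/\varepsilon$ and $x>y^2>\varepsilon^{-2}$.

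(b): Let

$$h_n(x):=x_1^2+(x_1x_2-1)^2+\sum_{i=2}^{n-1}(x_{i+1}-x_i^2)^2 .$$

Then $h_n>0$. Taking $x_1=1/t$ and $x_i=t^{2^{i-2}}$ for $i\ge2$ shows that $\inf h_n=0$.

If $h_n(x)\le\varepsilon\le1/16$, then $|x_2|\ge1/(2\sqrt\varepsilon)\ge2$. Inductively, $x_{i+1}\ge x_i^2/2\ge2$ for $2\le i<n$. So $x_n\ge c\,\varepsilon^{-2^{n-3}}$, with $c>0$ depending on $n$. The required instances are $h_n$ and $-1/(1+h_n)$. $\square$

**Remark 4.3.** The function $f_2$ shows that the half-line alternative, valid for quadratic and for linear fractional programs, already fails for two quadratics on $\mathbb R^2_+$.

### 4.3. Characterization results

Although a single half-line may not reach the infimum, the family of all half-lines decides solvability. Define

$$\nu_\infty:=\inf\Big\{\lim_{t\to+\infty}f(x+tu):\ x\in K,\ u\in K^\infty\setminus\{0\}\Big\}.$$

Each of these limits exists in $[-\infty,+\infty]$. It can be read off from the leading coefficients of two univariate polynomials.

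**Theorem 4.4.** *Suppose that $K$ is a nonempty polyhedron and $\deg h,\deg g\le3$, or that $K$ is a polyhedral Motzkin set and $\deg h,\deg g\le2$. Let $g>0$ on $K$. Then $S_\lambda(f)$ is compact for every real $\lambda<\nu_\infty$, and the following assertions hold.*

(a) *$\nu>-\infty$ iff $\nu_\infty>-\infty$.*

(b) *$\operatorname{argmin}_Kf\ne\emptyset$ iff $f(\bar x)\le\nu_\infty$ for some $\bar x\in K$.*

(c) *$\operatorname{argmin}_Kf$ is nonempty and compact iff either $f(\bar x)<\nu_\infty$ for some $\bar x\in K$, or the set $\{x\in K:f(x)=\nu_\infty\}$ is nonempty and contains no half-line.*

*Proof.* The set $S_\lambda(f)=\{x\in K:\lambda g(x)-h(x)\ge0\}$ is closed. If it is unbounded, it contains a half-line by Proposition 3.5, and so $\nu_\infty\le\lambda$. This proves the first claim.

Clearly $\nu\le\nu_\infty$. If $\nu<\nu_\infty$, then $S_\lambda(f)$ is nonempty and compact for $\nu<\lambda<\nu_\infty$. So $\nu$ is finite, the solution set is nonempty and compact, and $f(\bar x)<\nu_\infty$ for some $\bar x$. In this case both sides of each equivalence are true.

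If $\nu=\nu_\infty$, then (a) and (b) are immediate, and $\operatorname{argmin}_Kf=\{x\in K:f(x)=\nu_\infty\}$. When this set is nonempty, it equals $S_\nu(f)$. By Proposition 3.5 it is then compact iff it contains no half-line. This proves (c). $\square$

Part (c) may be compared with [14, Theorem 4.3], where the sufficient condition for compactness requires pseudoconvexity.

Unlike Theorem 4.4, Theorem 4.1 does not extend to polyhedral Motzkin sets when both functions are quadratic.

**Example 4.5.** Let $\varphi(x)=x/\ln(1/x)$ for $0<x\le1/3$, and $\varphi(0)=0$. This function is convex. Put

$$K=\{(x,y):0\le x\le\tfrac13,\ \varphi(x)\le y\le1\}\times\mathbb R_+,\qquad f(x,y,z)=\frac{1+yz}{1+xz}.$$

Then $f>0$. Taking $y=\varphi(x)$, $z=1/y$ and $x\downarrow0$ shows that $\nu=0$.

Wherever $f<1$, we have $x>0$ and $f\ge y/x\ge1/\ln(1/x)$. Suppose that $f\to0$ along a curve of some finite degree. Then $f=O(1/t)$ on it, so $0<x(t)\le\exp(-ct)$ for some $c>0$ and all large $t$. No rational function behaves in this way. $\square$

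### 4.4. The case of an affine denominator

For the functions (2), half-lines suffice on every polyhedral Motzkin set, and the solvability criterion becomes explicit. We need the following known fact, due to Eaves [9] for polyhedra. For the general case see Kummer [13] and [17, Theorem 2 and Lemma 3]. We include the usual least-norm argument, which is also used in [14].

**Lemma 4.6.** *Let $K=C+D$ be a polyhedral Motzkin set and $\deg p\le2$. If $p$ is bounded below on every half-line in $K$, then $p$ attains its infimum on $K$.*

*Proof.* Minimize $p(c+v)$ over $c\in C$ and $v\in D$ with $\|v\|\le k$. Among the minimizers choose $(c_k,v_k)$ with $\|v_k\|$ least. If $(v_k)$ has a bounded subsequence, a cluster point of $c_k+v_k$ minimizes $p$ on $K$.

Otherwise we may assume that $v_k/\|v_k\|\to u\in D$. Since $p(c_k+v_k)$ is bounded above, the quadratic part of $p$ is nonpositive at $u$. By hypothesis, $p$ is then affine and nondecreasing on every half-line in $K$ with direction $u$.

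As $D$ is polyhedral, for large $k$ we have $v_k-u\in D$ and $\|v_k-u\|<\|v_k\|$. Since $p(c_k+v_k-u)\le p(c_k+v_k)$, this contradicts the choice of $v_k$. $\square$

Recall that $Z=\{u\in K^\infty:u^\top Au=0\}$. Since $g>0$ on $K$, we have $\langle b,u\rangle\ge0$ on $K^\infty$. Consider the conditions

- **(C1)** $u^\top Au\ge0$ for all $u\in K^\infty$;
- **(C2)** $\langle\nabla h(x),u\rangle\ge0$ for all $x\in K$ and all $u\in Z$ with $\langle b,u\rangle=0$.

Put

$$\mu:=\inf\{\langle\nabla h(x),u\rangle:\ x\in K,\ u\in Z,\ \langle b,u\rangle=1\}.$$

**Theorem 4.7.** *Let $K$ be a polyhedral Motzkin set, for instance a nonempty closed convex asymptotically linear set. Let $h,g$ be as in (2), with $g>0$ on $K$.*

(a) *$\nu>-\infty$ iff (C1) and (C2) hold. If one of them fails, then $f\to-\infty$ along a half-line in $K$.*

(b) *$\operatorname{argmin}_Kf\ne\emptyset$ iff (C1) holds and there is $\bar x\in K$ such that*

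$$\langle\nabla h(x)-f(\bar x)b,u\rangle\ge0,\quad\forall\,x\in K,\ u\in Z. \tag{11}$$

(c) *If $\nu$ is finite and not attained, then $\nu=\mu$, and $f\to\nu$ along a half-line in $K$.*

*Proof.* For $x\in K$ and $u\in K^\infty$,

$$f(x+tu)=\frac{h(x)+t\langle\nabla h(x),u\rangle+\frac12t^2u^\top Au}{g(x)+t\langle b,u\rangle}. \tag{12}$$

Hence $\nu\le\mu$, and a violation of (C1) or (C2) gives a half-line along which $f\to-\infty$. From now on assume (C1) and (C2). Write $K=C+D$ with $D=\{U\xi:\xi\ge0\}$.

*Step 1: either $\mu=+\infty$, or the infimum defining $\mu$ is attained.* Put $Q:=U^\top AU$. If $\xi\ge0$ and $\xi^\top Q\xi=0$, then $\xi$ minimizes this form on the orthant. So $Q\xi\ge0$, and $\xi_j(Q\xi)_j=0$ for all $j$. As observed in [17], it follows that $Z$ is the union, over all index sets $J$, of the polyhedral cones

$$U\{\xi\ge0:\ \xi_j=0\ (j\notin J),\ (Q\xi)_j=0\ (j\in J)\}.$$

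Let $u_1,\dots,u_m\in Z$ list generators of all these cones.

The inequality $Q\xi\ge0$ also gives $\langle\nabla h(c+v),u\rangle\ge\langle\nabla h(c),u\rangle$ for $c\in C$, $v\in D$ and $u\in Z$. Every $u\in Z$ is a nonnegative combination of the $u_j$. By (C2), those $u_j$ with $\langle b,u_j\rangle=0$ contribute nonnegative terms. Therefore

$$\mu=\min_{j:\ \langle b,u_j\rangle>0}\ \min_{c\in C}\ \frac{\langle\nabla h(c),u_j\rangle}{\langle b,u_j\rangle}, \tag{13}$$

with $\mu=+\infty$ if there is no such $j$.

*Step 2: if $\nu<\mu$, then $\nu$ is finite and attained.* Take a real $\lambda$ with $\nu<\lambda<\mu$. By (C1), (C2) and the definition of $\mu$, the function $h-\lambda g$ is bounded below on every half-line in $K$. Lemma 4.6 gives $M\ge0$ such that

$$(\lambda-f)\,g\le M\quad\text{on }K .$$

Since $g\ge\min_Cg>0$ on $K$, the value $\nu$ is finite. The same inequality shows that $g$ is bounded along any minimizing sequence. Hence $h-\nu g=(f-\nu)g$ has infimum $0$ on $K$. By Lemma 4.6 it vanishes at some point of $K$, and this point minimizes $f$.

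*Conclusion.* If $\nu<\mu$, then $\nu$ is finite and attained by Step 2. If $\nu=\mu$, then Step 1 and (12) show that $\nu$ is finite and is the limit of $f$ along a half-line. This proves (a) and (c).

For (b), note that (11) is equivalent to (C2) together with $f(\bar x)\le\mu$. Every minimizer satisfies this inequality. Conversely, if it holds, then either $\nu<\mu$ and Step 2 applies, or $\nu=\mu$ and $\bar x$ is a minimizer. $\square$

**Remark 4.8.** Theorem 4.7 contains [14, Theorem 4.1]. If $\nu>-\infty$, then (C2) and $\nu\le\mu$ give (3). Conversely, assume (C1) and (4). Then (C2) holds. If $\mu$ is finite, apply (4) to a pair $(\bar x,u)$ attaining it; this gives $f(\bar x)\le\mu$, which is (11). If $\mu=+\infty$, then (11) holds for every $\bar x\in K$.

**Example 4.9.** For $f(x)=1/(1+x)$ on $K=\mathbb R_+$, conditions (C1) and (3) hold, but there is no minimizer. Here (11) fails for every $\bar x$.

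Next, let $f(x)=(x_1+x_2^2)/(1+x_1)$ on $K=\{g\ge1\}=\mathbb R_+\times\mathbb R$. The origin is a minimizer and $Z=\mathbb R_+\times\{0\}$. For $u\in Z$ we have $\langle\nabla h(x)-f(x)b,u\rangle=(1-f(x))u_1$, so (4) fails whenever $|x_2|>1$. Condition (11) holds with $\bar x=0$. $\square$
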